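# When Can a True Symmetry Hurt? Sharp Thresholds for Data Augmentation in Feature Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a data augmentation scheme can increase the test error when it preserves the data distribution exactly. We study a linear readout on $p$ frozen, possibly misspecified features with concentrated quadratic forms, trained on $n$ samples with $p/n\to\gamma$. For least squares, we compute the limiting worst-case ratio between the test errors with and without augmentation. It equals one if and only if $1/\gamma\ge(3+\sqrt5)/2$, the square of the golden ratio, and it diverges like $1/(4(1-\gamma))$ as $\gamma\uparrow1$. The upper bound requires no regularity of the scheme. It is attained by one label-preserving reflection of Gaussian data, even when the augmented model has an optimally tuned ridge. We also find the exact dependence on the augmentation weight for regular schemes, and a sharp bound for ridge regression valid at every aspect ratio.

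## 1 Introduction

The standard justification for data augmentation (DA) is symmetry. If a transformed sample has the same law as an original one, averaging the loss over transformations keeps its mean and lowers its variance. Chen, Dobriban and Lee [3] deduced that, in fixed dimension, augmented M-estimators are asymptotically at least as efficient as unaugmented ones. Related benefits of invariance are established in [11, 12].

DA is also known to fail. It can add bias or increase the error of interpolators when it changes the covariate distribution [9, 10, 16]. Huang, Orbanz and Austern [7] showed that it can increase the variance of nonlinear statistics, including ridge estimates, even under distributional invariance. It can also move or create interpolation peaks [7, 8]. To our knowledge, no earlier result identifies the aspect ratios at which every exact symmetry is harmless, or the largest harm that one can do.

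Our starting point is the work of Morisset, Durmus and Hardy [14], who approximate the test error of augmented regression on misspecified features. In their formula, the original and augmented samples interact through a $2\times2$ dilation matrix. Its off-diagonal entry need not vanish for an exact symmetry, so a loss with the correct mean can give a biased estimator. In their simulations the extra bias is mostly small compared with the variance saved. We ask: *when is that guaranteed, and how badly can it fail?*

Our contributions are the following.

- For least squares, no distribution-preserving scheme increases the limiting test error if $\gamma\le(3-\sqrt5)/2$. For larger $\gamma<1$, we find the exact worst-case ratio.
- For regular schemes, we obtain the whole phase diagram in $\gamma$ and the augmentation weight $\alpha$.
- For ridge regression, we prove a sharp bound in terms of the bias and degrees of freedom of the unaugmented fit.

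The source of the bias is familiar in econometrics, where removing many regressors from dependent data biases least squares [6, 13, 15]. Our proofs use the leave-one-out method (see, e.g., [5]) and a spectral argument of the kind behind Kantorovich's inequality. The comparison with the unaugmented estimator and its sharp constants are the new part. We do not use the estimates of [14].

### 1.1 Notation

All distributions, feature maps and schemes may depend on $n$. The letter $\mathrm c$ denotes a constant independent of $n$. We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the Loewner order and $x_+=\max(x,0)$. A vector is $o(1)$ if its norm tends to zero. Limits of random quantities are in probability.

## 2 Settings

We follow the framework of [14]. Let $Z=(X,Y)$ have law $P$, and let $Z_1,\dots,Z_n$ be independent copies of $Z$. The feature map $\varphi$ takes values in $\mathbb R^p$; if it has random weights, we condition on them. Set
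$$\ell_\theta(x,y)=y-\theta^\top\varphi(x),\qquad \mathcal R(\theta)=\mathbb E\,\ell_\theta(Z)^2,\qquad \Sigma=\mathbb E\,\varphi(X)\varphi(X)^\top .$$
We suppose that $\Sigma$ is invertible and that the minimizer $\theta_\star$ of $\mathcal R$ has risk $\mathcal R_\star>0$. The whitened features are $\phi(z)=\Sigma^{-1/2}\varphi(x)$.

A scheme maps a pair $z$ to a pair $\tau(z,\eta)$, where $\tau$ is measurable and $\eta\sim\mathcal T$ is an independent variable in a standard Borel space. For fixed $\alpha\in[0,1]$ and for $\lambda\ge0$, let
$$\hat\theta_{\alpha,\lambda}\in\arg\min_\theta\ \frac1n\sum_{i=1}^n\Big\{(1-\alpha)\ell_\theta(Z_i)^2+\alpha\int\ell_\theta(\tau(Z_i,\eta))^2\,\mathcal T(\mathrm d\eta)\Big\}+\lambda|\theta|^2 .$$
Its generalization error is $\mathcal G(\alpha,\lambda)=\mathcal R(\hat\theta_{\alpha,\lambda})$.

**H1 (exact symmetry).** The pair $\tau(Z,\eta)$ has law $P$.

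No group structure is required, and the span of the features need not be stable under the scheme. The variable $Z$ may also carry extra coordinates ignored by $\ell_\theta$. Storing seeds there covers offline augmentation with any number of copies.

**H2.** $p/n\to\gamma\in(0,\infty)$.

**H3.** (i) There is a constant $\kappa$ such that $\mathbb Ef^4\le\kappa(\mathbb Ef^2)^2$ for every linear combination $f$ of $Y$ and the coordinates of $\varphi(X)$.

(ii) $\sup_{\|M\|_{\rm op}\le1}\mathbb E|\phi(Z)^\top M\phi(Z)-\operatorname{tr}M|=o(n)$.

Condition (ii) is the usual hypothesis behind the Marchenko–Pastur law [17]. Both conditions hold if the whitened vector $(\varphi(X),Y)$ is Lipschitz concentrated with bounded parameter [1]. For least squares we also need a well-conditioned design.

**H4.** $\gamma<1$, and for some $c_0>0$ we have $n^{-1}\sum_i\phi(Z_i)\phi(Z_i)^\top\succeq c_0I$ with probability tending to one.

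This is classical for Gaussian features; see [4] for general conditions. Note that H2–H4 do not involve the scheme.

To treat original and augmented samples together, add a point $o$ to the space of $\eta$. Set $\tau(z,o)=z$ and $\nu=(1-\alpha)\delta_o+\alpha\mathcal T$. We call $\phi_v=\phi(\tau(Z,v))$ a *view* of $Z$. Among the upper bounds, only Theorem 2 uses the next assumption.

**H5 (regular scheme).** $\sup_{\|M\|_{\rm op}\le1}\iint\operatorname{Var}(\phi_v^\top M\phi_{v'})\,\nu(\mathrm dv)\nu(\mathrm dv')=o(n^2)$.

It holds, for instance, when the views are uniformly Lipschitz functions of a Lipschitz concentrated vector.

## 3 Main results

For $\gamma\in(0,1)$ and $\omega\in[0,1]$, define
$$\rho(\gamma,\omega)=1+\frac{\big(\omega\gamma-(1-\gamma)^2\big)_+^2}{4(1-\gamma)(2-\gamma)(1-\gamma+\omega\gamma)} .$$

**Theorem 1.** *Assume H1–H4. Then $\mathcal G(0,0)/\mathcal R_\star\to1/(1-\gamma)$, and for every $\alpha\in[0,1]$,*
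$$\frac{\mathcal G(\alpha,0)}{\mathcal G(0,0)}\le\rho(\gamma,1)+o_{\mathbb P}(1),\qquad \rho(\gamma,1)=1+\frac{(3\gamma-\gamma^2-1)_+^2}{4(1-\gamma)(2-\gamma)} .$$
*In particular, the ratio is at most $1+o_{\mathbb P}(1)$ when $\gamma\le(3-\sqrt5)/2\approx0.382$.*

The bound is about $1.02$, $1.6$, $2.8$ and $25$ at $\gamma=0.5$, $0.8$, $0.9$ and $0.99$. Lighter augmentation enlarges the safe region. Put $\alpha'=\min(\alpha,1/2)$ and $\omega_\alpha=4\alpha'(1-\alpha')$.

**Theorem 2.** *Assume H1–H5.*

*(i) For every $\alpha$, we have $\mathcal G(\alpha,0)/\mathcal G(0,0)\le\rho(\gamma,\omega_\alpha)+o_{\mathbb P}(1)$. This bound equals one exactly when*
$$\gamma^{-1/2}-\gamma^{1/2}\ge2\sqrt{\alpha'(1-\alpha')} .$$

*(ii) If $\mathbb E[Y\mid X]=\theta_\star^\top\varphi(X)$ and $\tau(z,\eta)=(\tau_{\mathtt x}(x,\eta),y)$, the ratio is at most $1+o_{\mathbb P}(1)$ for every $\alpha$ and every $\gamma<1$.*

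For regular schemes that act on inputs only, harm therefore requires misspecification.

We next allow $\lambda>0$ and any aspect ratio. With $\mathrm C=n^{-1}\sum_i\varphi(X_i)\varphi(X_i)^\top$, let
$$\gamma_\lambda=\frac1n\mathbb E\operatorname{tr}\big[\mathrm C(\mathrm C+\lambda I)^{-1}\big],\qquad \mathcal B_\lambda=\mathcal R(\mathbb E\hat\theta_{0,\lambda}),\qquad \rho_{\rm ridge}(x)=1+\frac{x}{4(1-x)(2-x)} .$$
Thus $\gamma_\lambda$ is the number of degrees of freedom per sample of unaugmented ridge regression. The quantity $\mathcal B_\lambda$ is its squared bias, including the irreducible error.

**Theorem 3.** *Assume H1–H3 and fix $\lambda>0$. Suppose that $\|\Sigma\|_{\rm op}$ and $\mathbb EY^2$ are bounded and that $\liminf\gamma_\lambda>0$. Then $\mathcal B_\lambda\le\mathcal G(0,\lambda)+o_{\mathbb P}(1)$, and for every $\alpha$,*
$$\mathcal G(\alpha,\lambda)\le\rho_{\rm ridge}(\gamma_\lambda)\,\frac{\mathcal B_\lambda}{1-\gamma_\lambda}+o_{\mathbb P}(1).$$

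None of these constants can be improved.

**Theorem 4.** *Let $\gamma\in(0,1)$. There are Gaussian models satisfying H1–H5, whose scheme applies a label-preserving reflection with some probability, with the following properties.*

*(i) For each $\alpha$ with $\rho(\gamma,\omega_\alpha)>1$, there is a model in which*
$$\frac{\mathcal G(\alpha,0)}{\mathcal G(0,0)}\to\rho(\gamma,\omega_\alpha)\qquad\text{and}\qquad\frac{\inf_{\lambda\ge0}\mathcal G(\alpha,\lambda)}{\mathcal G(0,0)}\to\rho(\gamma,\omega_\alpha).$$

*(ii) For each $\delta>0$, there is a model as in Theorem 3, with $\lambda=1$ and $\limsup|\gamma_\lambda-\gamma|\le\delta$, in which, with probability tending to one,*
$$\mathcal G(\tfrac12,\lambda)\ge(\rho_{\rm ridge}(\gamma)-\delta)\max\Big\{\frac{\mathcal B_\lambda}{1-\gamma},\ \mathcal G(0,\lambda)\Big\}.$$

By (i), training on a dataset together with its mirror image can be worse than training on either alone. The factor is unbounded as $\gamma\uparrow1$, and tuning the ridge does not repair it. By (ii), at a common fixed $\lambda>0$, some harm is possible however small $\gamma$ is. The four theorems are proved in Appendix C.

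The upper bounds rest on identities that hold without solving any fixed-point equation. Let $\mathcal K=L^2(\nu)$, with norm $|\cdot|$. For $\mathcal K$-valued random variables, write $\langle g,h\rangle=\mathbb E\int gh\,\mathrm d\nu$ and $\|g\|^2=\langle g,g\rangle$. By H1,
$$J:L^2(P)\to L^2(P;\mathcal K),\qquad (Jf)(z)=f(\tau(z,\cdot)),$$
is an isometry. Set $\mathbf y=JY$, and define $\Phi(z):\mathbb R^p\to\mathcal K$ by $\Phi\theta=J(\theta^\top\phi)$. A subscript $i$ means evaluation at $Z_i$, and no subscript means evaluation at the independent point $Z$.

We work in whitened coordinates, so that $\mathcal R(\theta)=\|\mathbf y-\Phi\theta\|^2$. For a deterministic matrix $D\succ0$, let $\hat\theta$ minimize
$$\frac1n\sum_{i=1}^n|\mathbf y_i-\Phi_i\theta|^2+\theta^\top D\theta .\tag{1}$$
Define
$$H=\frac1n\sum_{i=1}^n\Phi_i^*\Phi_i,\quad R=(H+D)^{-1},\quad a=\frac1n\mathbb E\operatorname{tr}R,\quad \hat A=\frac1n\Phi R\Phi^*,\quad \hat B=(I+\hat A)^{-1}.$$
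The operator $\hat B$ plays the role of the dilation matrix of [14]. Call an operator $B=B(Z)$ on $\mathcal K$ *admissible* if $0\preceq B\preceq I$ and $\|B-\hat B\|_{\rm op}\to0$. It may depend on $Z$, but not on the training set.

**Proposition 1.** *Assume H1–H3, $\mathbb EY^2\le1$, and $D\succeq\varepsilon I$ for a fixed $\varepsilon>0$.*

1. *There is an admissible $B\succeq(1+a)^{-1}I$. If $\alpha=0$, the scalar $(1+a)^{-1}$ is admissible. Under H5, $(I+\mathbb E\hat A)^{-1}$ is admissible.*
2. *We have $\frac a{1+a}-o(1)\le\mathbb E\operatorname{tr}(I-\hat B)\le p/n$. If $\alpha=0$, then $\frac a{1+a}=\frac1n\mathbb E\operatorname{tr}(I-DR)+o(1)$.*
3. *Let $\xi=\hat\theta-\mathbb E\hat\theta$ and $V=\mathbb E|\xi|^2$. There are a bounded deterministic vector $m=\mathbb E\hat\theta+o(1)$ and a number $W\ge0$ such that, with $e=\mathbf y-\Phi m$, every admissible $B$ satisfies*
$$\mathcal R(\hat\theta)=\|e\|^2+V+o_{\mathbb P}(1),\tag{2}$$
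$$\mathbb E[\Phi^*Be]=Dm+o(1),\tag{3}$$
$$\|B\Phi\xi\|^2+W=\langle e,B(I-B)e\rangle+o(1).\tag{4}$$
*If $D=\varepsilon I$, then $W=\varepsilon V+o(1)$.*

## 4 A solvable Gaussian model

The worst cases belong to an elementary family. Fix integers $q,k$. Let $w\in\mathbb R^{p-k}$ and $\zeta=(\zeta_+,\zeta_-)\in\mathbb R^q\times\mathbb R$ be independent standard Gaussian vectors. For a fixed $F\in\mathbb R^{(q+1)\times k}$ of rank $k$ and a fixed $h=(h_+,0)$, set
$$X=(w,\zeta),\qquad\varphi(X)=(w,F^\top\zeta),\qquad Y=h^\top\zeta .$$
For $\alpha>0$, the scheme changes the sign of $\zeta_-$ with probability $\alpha'/\alpha$. The reflected sample thus has total weight $\alpha'$. For $\gamma\in(0,1)$, H1–H5 hold. Write $\theta=(\vartheta,c)$ with $c\in\mathbb R^k$, and put
$$(u,v)=h-Fc\in\mathbb R^q\times\mathbb R,\qquad b=1-\gamma,\qquad t=\omega_\alpha\gamma .$$

**Proposition 2.** *Suppose that only $c$ is penalized, by $\lambda|c|^2$ with $\lambda\ge0$. Then $\hat c$ converges to the minimizer of*
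$$b|u|^2+(b+t)v^2+\lambda|c|^2,\tag{5}$$
*and the test error converges to $(|u|^2+(1-t)v^2)/b$, evaluated at this minimizer.*

*Proof.* The augmented loss of one sample is
$$\big(u^\top\zeta_++(1-2\alpha')v\zeta_--\vartheta^\top w\big)^2+\omega_\alpha v^2\zeta_-^2 .$$
For fixed $c$, minimizing over $\vartheta$ regresses independent noise of variance $s^2=|u|^2+(1-\omega_\alpha)v^2$ on $w$. The residual sum of squares has law $s^2\chi^2_{n-p+k}$, and $|\hat\vartheta|^2$ has the law of $s^2\chi^2_{p-k}/\chi^2_{n-p+k+1}$. The first, divided by $n$, tends to $bs^2$, and the second tends to $\gamma s^2/b$.

Both are quadratic polynomials in $c$, so their coefficients converge. The profiled objective therefore tends to the strictly convex function (5), and its minimizer converges. The test error is $|u|^2+v^2+|\hat\vartheta|^2$, which has the stated limit. ∎

The first two terms of (5) equal $b$ times the population risk, plus $tv^2$. This extra term penalizes the difference between the predictions at a point and at its mirror image. It appears because the invariant features $w$ overfit only the part of the residual shared by the two views.

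One non-invariant feature is enough to cause harm. Take $Y=\zeta_+$, the feature $\zeta_++\sigma\zeta_-$ and $\alpha=1/2$. Then
$$\frac{\mathcal G(\frac12,0)}{\mathcal G(0,0)}\to\frac{(1+\sigma^2)(b^3+\sigma^2)}{(b+\sigma^2)^2}.$$
This exceeds one for some $\sigma>0$ exactly when $b+b^2<1$. Theorem 1 says that no other feature map or symmetry does worse than the worst choice of $\sigma$.

## 5 Conclusion

Under H3 and H4, the classical guarantee that a true symmetry cannot hurt least squares extends down to $(3+\sqrt5)/2$ samples per feature, and no further. Below that level, the worst-case cost is explicit.

Some questions remain. Our results are asymptotic, and we do not know the sharp dependence on $\alpha<1/2$ without H5. For ridge regression, Theorem 3 is sharp relative to $\mathcal B_\lambda$. It places the worst case of $\mathcal G(\alpha,\lambda)/\mathcal G(0,\lambda)$ only between $\rho_{\rm ridge}(\gamma_\lambda)$ and $\rho_{\rm ridge}(\gamma_\lambda)/(1-\gamma_\lambda)$.

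## Appendix A. Technical preliminaries

Appendices A and B use the assumptions of Proposition 1, and constants may depend on $\varepsilon$. The label can be any function of $Z$ satisfying H3(i).

By H1, $\mathbb E\Phi^*\Phi=I$. By H1 and Jensen's inequality, every $f$ as in H3(i) satisfies
$$\mathbb E|Jf|^4\le\mathbb Ef^4\le\kappa(\mathbb Ef^2)^2.\tag{6}$$

**Lemma 1 (comparison of designs).** *For fixed $D$, the number $a$ is at most its value at $\alpha=0$. Under H4, $H\succeq(c_0/2)I$ with probability tending to one.*

*Proof.* Draw independent $v_i\sim\nu$, and let $H'$ be the empirical second-moment matrix of the vectors $\phi(\tau(Z_i,v_i))$. By H1, it has the law of the unaugmented matrix. Moreover, $H=\mathbb E[H'\mid Z_1,\dots,Z_n]$.

The first claim follows from the convexity of $M\mapsto\operatorname{tr}(M+D)^{-1}$. For the second,
$$H\succeq c_0\,\mathbb P(H'\succeq c_0I\mid Z_1,\dots,Z_n)\,I,$$
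and the conditional probability tends to one in $L^1$. ∎

Now add the term $n^{-1}|\mathbf y-\Phi\theta|^2$ to (1), and denote the new minimizer and resolvent by $\hat\theta^+$ and $R^+$. With $r=\mathbf y-\Phi\hat\theta$, the Woodbury identity gives
$$R^+=R-\tfrac1nR\Phi^*\hat B\Phi R,\qquad\hat\theta^+=\hat\theta+\tfrac1nR\Phi^*\hat Br,\tag{7}$$
$$\mathbf y-\Phi\hat\theta^+=\hat Br,\qquad\tfrac1n\Phi R^+\Phi^*=I-\hat B.\tag{8}$$
Since $R^2\preceq R/\varepsilon$ and $\hat B\hat A\hat B\preceq I$,
$$|\hat\theta^+-\hat\theta|^2\le|r|^2/(n\varepsilon).\tag{9}$$
Comparing (1) with its value at zero gives $\varepsilon|\hat\theta|^2\le n^{-1}\sum_i|\mathbf y_i|^2$. Hence, by (6),
$$\mathbb E|\hat\theta|^4+\mathbb E|r|^4\le\mathrm c.\tag{10}$$

**Lemma 2 (concentration).** *Let $A=n^{-1}\Phi(\mathbb ER)\Phi^*$. Then*
$$\operatorname{Var}\mathcal R(\hat\theta)+\mathbb E\|\hat A-A\|_{\rm HS}^2\le\mathrm c/n,\qquad\mathbb E|\operatorname{tr}\hat A-a|+\mathbb E|\operatorname{tr}A-a|\to0 .$$

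*Proof.* We use the Efron–Stein inequality [2, Theorem 3.1]: if $U$ is a function of $Z_1,\dots,Z_n$ and $U_i$ is a function of the samples other than $Z_i$, then $\operatorname{Var}U\le\sum_i\mathbb E(U-U_i)^2$.

We have $\mathcal R(\theta)=\mathcal R_\star+|\theta-\theta_\star|^2$ with $|\theta_\star|\le1$. By (7) and (9), for deterministic vectors $x,x'$,
$$|\mathcal R(\hat\theta^+)-\mathcal R(\hat\theta)|\le\frac2n|\Phi R(\hat\theta-\theta_\star)|\,|r|+\frac{|r|^2}{n\varepsilon},\qquad|x^\top(R^+-R)x'|\le\frac1n|\Phi Rx|\,|\Phi Rx'|.$$
Apply (6) conditionally on the training set, and then (10). The second moments of these quantities are at most $\mathrm c/n^2$ and $\mathrm c|x|^2|x'|^2/n^2$. The same bounds hold when $Z_i$ is added to the other $n-1$ samples. Therefore
$$\operatorname{Var}\mathcal R(\hat\theta)\le\mathrm c/n,\qquad\operatorname{Var}(x^\top Rx')\le\mathrm c|x|^2|x'|^2/n .$$

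The operator $\hat A-A$ has kernel $n^{-1}\phi_v^\top(R-\mathbb ER)\phi_{v'}$. Conditioning on $Z$ and using $\mathbb E|\phi|^4\le\kappa p^2$, we get
$$\mathbb E\|\hat A-A\|_{\rm HS}^2\le\frac{\mathrm c}{n^3}\,\mathbb E\Big(\int|\phi_v|^2\,\mathrm d\nu\Big)^2\le\frac{\mathrm c}n,\qquad\mathbb E|\operatorname{tr}(\hat A-A)|\le\frac{\mathrm c\,p}{n^{3/2}} .$$
Finally, $\operatorname{tr}A=n^{-1}\int\phi_v^\top(\mathbb ER)\phi_v\,\mathrm d\nu$, so H1 and H3(ii) give $\mathbb E|\operatorname{tr}A-a|\to0$. ∎

## Appendix B. Proof of Proposition 1

*Part 1.* On positive semidefinite operators, $M\mapsto(I+M)^{-1}$ is $1$-Lipschitz in operator norm. Let $A'=\min(1,a/\operatorname{tr}A)A$, with $A'=0$ if $A=0$. Then $\|A'\|_{\rm op}\le a$ and $\|A'-A\|_{\rm op}\le(\operatorname{tr}A-a)_+$. By Lemma 2, $B=(I+A')^{-1}$ is admissible.

If $\alpha=0$, then $\mathcal K$ has dimension one and $\hat A=\operatorname{tr}\hat A=a+o_{\mathbb P}(1)$. Under H5, $\mathbb E\|A-\mathbb EA\|_{\rm HS}^2\to0$, and $\mathbb EA=\mathbb E\hat A$. These facts give the other two claims.

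*Part 2.* By (8) and the exchangeability of the $n+1$ samples,
$$\mathbb E\operatorname{tr}(I-\hat B)=\frac1{n+1}\mathbb E\operatorname{tr}(I-DR^+)\le\frac pn .$$
Also $\operatorname{tr}(I-\hat B)\ge\operatorname{tr}\hat A/(1+\operatorname{tr}\hat A)$, with equality if $\alpha=0$. In that case $D^{1/2}(R-R^+)D^{1/2}$ has rank and norm at most one, so replacing $R^+$ by $R$ costs $O(1/n)$. Lemma 2 completes this part.

*Part 3.* Set $m=\mathbb E\hat\theta^+$ and $W=\mathbb E(\hat\theta^+-m)^\top D(\hat\theta^+-m)$. By (9) and (10), $m=\mathbb E\hat\theta+o(1)$ is bounded, and $W=\varepsilon V+o(1)$ when $D=\varepsilon I$. Since $\mathbb E\mathcal R(\hat\theta)=\mathcal R(\mathbb E\hat\theta)+V$, Lemma 2 gives (2).

Write $Z_0=Z$. The normal equations for $\hat\theta^+$ are
$$\frac1n\sum_{i=0}^n\Phi_i^*(\mathbf y_i-\Phi_i\hat\theta^+)=D\hat\theta^+ .$$
Take their expectation, and also the expectation of their inner product with $\hat\theta^+-m$. By (8), $\Phi(\hat\theta^+-m)=e-\hat Br$. Exchangeability then yields the exact identities
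$$\frac{n+1}n\,\mathbb E[\Phi^*\hat Br]=Dm,\qquad\frac{n+1}n\,\langle e-\hat Br,\hat Br\rangle=W.\tag{11}$$

For admissible $B$, the bound (10) and the Cauchy–Schwarz inequality give $\|(\hat B-B)r\|\to0$. Also $\|r-(e-\Phi\xi)\|=|m-\mathbb E\hat\theta|\to0$. Since $|\mathbb E\Phi^*g|\le\|g\|$ for every $g$, we may replace $\hat Br$ by $Be-B\Phi\xi$ in (11), at a cost of $o(1)$. The vector $\xi$ is centered and independent of $Z$, so all terms linear in $\xi$ vanish. This proves (3) and (4). ∎

## Appendix C. Proofs of Theorems 1–4

For fixed $\varepsilon$, the deterministic scalars below are bounded. It is enough to argue along subsequences on which they converge. We do so, and omit the deterministic $o(1)$ terms.

### C.1 Proof of Theorem 1

Put $b=1-\gamma$.

*Reduction.* Whiten the features and replace the label by $\ell_{\theta_\star}/\sqrt{\mathcal R_\star}$, in every view. For $\lambda=0$ this only reparametrizes the problem and divides all risks by $\mathcal R_\star$. We now have
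$$\|\mathbf y\|=1,\qquad\mathbb E\Phi^*\mathbf y=0,\qquad\mathcal R(\theta)=1+|\theta|^2 .$$
Let $\hat\theta$ minimize (1) with $D=\varepsilon I$. On the event of Lemma 1, $\hat\theta_{\alpha,0}=(I+\varepsilon H^{-1})\hat\theta$, so
$$\mathcal R(\hat\theta)\le\mathcal G(\alpha,0)\le(1+2\varepsilon/c_0)^2\,\mathcal R(\hat\theta).$$
It suffices to study $\mathcal R(\hat\theta)$, letting $n\to\infty$ and then $\varepsilon\to0$.

*The unaugmented error.* Take $\alpha=0$ and $B=\beta=(1+a)^{-1}$. Part 2 of Proposition 1 reads $\beta=b+\varepsilon a$. Hence $\beta\ge b$, $a\le1/b$ and $\beta=b+O(\varepsilon)$. Equation (3) gives $(\beta+\varepsilon)m\to0$, so $\|e\|=1$. Equation (4) gives $(\beta^2+\varepsilon)V=\beta(1-\beta)$. Thus $\|e\|^2+V=1/b+O(\varepsilon)$, which proves the first claim.

*The augmented error.* By Parts 1 and 2, there is an admissible $B$ with $bI\preceq B\preceq I$, up to $o(1)$. Set $T_j=\langle e,B^je\rangle$ for $j=0,1,2$.

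Multiplying (3) by $m$ gives $\langle\mathbf y-e,Be\rangle=\varepsilon|m|^2\ge0$. Since $\mathbf y=JY$ has norm one,
$$T_1\le\langle\mathbf y,Be\rangle\le\|J^*Be\|_{L^2(P)}\le\sqrt{T_2}.\tag{12}$$
The inequalities $B^2\succeq bB$ and $(B-bI)(I-B)\succeq0$, and equation (4), give respectively
$$T_2\ge bT_1,\qquad bT_0\le(1+b)T_1-T_2,\qquad b^2V\le T_1-T_2 .$$
Combining these,
$$b(T_0+V)\le\frac{(1+b+b^2)T_1-(1+b)\max(bT_1,T_1^2)}{b}.$$

If $T_1\le b$, the right side equals $T_1/b\le1$. If $T_1\ge b$, it is a concave quadratic in $T_1$, equal to one at $T_1=b$, with vertex at $(1+b+b^2)/(2(1+b))$. The vertex is at most $b$ exactly when $b+b^2\ge1$, and then the maximum is one. Otherwise the maximum is
$$\frac{(1+b+b^2)^2}{4b(1+b)}=1+\frac{(1-b-b^2)^2}{4b(1+b)} .$$
In both cases it equals $\rho(\gamma,1)$, and (2) concludes the proof. ∎

### C.2 Proof of Theorem 2

Keep the same reduction. Let $\bar A=\mathbb E\hat A$, $B=(I+\bar A)^{-1}$ and $\Gamma=I-B$. Let $\gamma_1\ge\gamma_2$ be the two largest eigenvalues of $\Gamma$, with $\gamma_2=0$ if $\dim\mathcal K=1$. Weyl's inequality and Proposition 1 give $\gamma_1+\gamma_2\le\gamma$. Put
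$$b_1=1-\gamma_1,\qquad N=B-b_1I=\gamma_1I-\Gamma\succeq0,\qquad d=\langle e,Ne\rangle/T_0,\qquad s=1-\gamma_2/b_1 .$$
Here $T_0\ge1$, $0<s\le1$ and $b\le b_1s$.

*Step 1: the variance.* The operator $N$ vanishes on a top eigenvector of $\Gamma$, so $N\Gamma\preceq\gamma_2N$. Since $B\Gamma=b_1\Gamma+N\Gamma$, equation (4) gives
$$b_1^2V\le T_0\{b_1(\gamma_1-d)+\gamma_2d\}.$$
Hence $T_0+V\le T_0(1-sd)/b_1$, and
$$b(T_0+V)\le T_0\,s(1-sd).\tag{13}$$

*Step 2: proof of (ii).* Let $f_\star(X)=\mathbb E[Y\mid X]$ for the original label, and let $X'=\tau_{\mathtt x}(X,\eta)$. By H1,
$$\mathcal R_\star=\mathbb E(Y-f_\star(X'))^2=\mathcal R_\star+\mathbb E(f_\star(X)-f_\star(X'))^2 .$$
So $f_\star(X')=f_\star(X)$ almost surely. After the reduction, $\mathbf y$ is therefore constant across views and centered given $X$. As $\Phi$ depends only on $X$, we have $\mathbb E\Phi^*B\mathbf y=0$. Then (3) gives $(\mathbb E\Phi^*B\Phi+\varepsilon I)m\to0$, so $T_0=1$. Now (13) proves (ii).

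*Step 3: the weight of the original sample.* By Theorem 1, we may assume $\alpha\le1/2$ in (i). Let $\Pi$ be the rank-one projection of $\mathcal K$ onto functions supported at $o$, and let $\Pi^\perp=I-\Pi$. By H1,
$$\operatorname{tr}(\Pi\bar A\Pi)=(1-\alpha)a,\qquad\operatorname{tr}(\Pi^\perp\bar A\Pi^\perp)=\alpha a .$$
For a unit vector $f\in L^2(P)$, we also have $\|\Pi Jf\|^2=1-\alpha$ and $\|\Pi^\perp Jf\|^2=\alpha$. Because $\Pi$ has rank one,
$$\|\bar A^{1/2}Jf\|\ge\|\bar A^{1/2}\Pi Jf\|-\|\bar A^{1/2}\Pi^\perp Jf\|\ge(1-\alpha)\sqrt a-\alpha\sqrt a .$$
Moreover, $\Gamma\succeq b_1\bar A$ and $\gamma_1=b_1\|\bar A\|_{\rm op}\le b_1a$. Thus $J^*\Gamma J\succeq(1-2\alpha)^2\gamma_1I$, and so
$$0\preceq J^*NJ\preceq t_1I,\qquad t_1=\omega_\alpha\gamma_1 .\tag{14}$$
In particular, $0\le d\le t_1\le t=\omega_\alpha\gamma$.

*Step 4: the bias.* The function $e$ lies in the range of $J$, and (14) implies $(J^*NJ)^2\preceq t_1J^*NJ$. Inequality (12) holds for every admissible $B$, so
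$$T_0^2(b_1+d)^2=T_1^2\le\|J^*Be\|_{L^2(P)}^2\le T_0\{b_1^2+(2b_1+t_1)d\}.$$
Therefore
$$T_0\le1+\frac{d(t_1-d)}{(b_1+d)^2}\le\psi(d):=1+\frac{d(t-d)}{(b+d)^2}.$$

*Step 5: optimization.* If $d>1/2$, then $s(1-sd)\le1/(4d)$ and $\psi(d)\le1/d$, so (13) is at most one. If $d\le1/2$, then $s(1-sd)\le1-d$, so (13) is at most $(1-d)\psi(d)$.

With $x=d/(b+d)$, $c_1=1+b$ and $c_2=1+t/b$, direct substitution gives
$$(1-d)\psi(d)=(1-c_1x)(1+c_2x)\le1+\frac{(c_2-c_1)_+^2}{4c_1c_2}=\rho(\gamma,\omega_\alpha).\tag{15}$$
This proves (i). ∎

### C.3 Proof of Theorem 3

Rescale the label so that $\mathbb EY^2\le1$, and apply Proposition 1 with $D=\lambda\Sigma^{-1}$. Let $a_0,m_0$ be the values of $a,m$ at $\alpha=0$. In this proof, put $b=(1+a_0)^{-1}$. By Part 2, $b=1-\gamma_\lambda$ in the limit. It lies in $(0,1)$, because $a_0$ is bounded and $\liminf\gamma_\lambda>0$.

Now use the views of weight $\alpha$, and set $e_0=\mathbf y-\Phi m_0$. Then $\|e_0\|^2=\mathcal R(m_0)=\mathcal B_\lambda$, and (2) at $\alpha=0$ gives the first claim.

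By Lemma 1 and Part 1, there is an admissible $B\succeq bI$. By (4),
$$\|e\|^2+V\le\langle e,\chi(B)e\rangle,\qquad\chi(x)=1+x(1-x)/b^2 .$$
Since $J$ is an isometry, (3) at $\alpha=0$ can be written as $b\,\mathbb E\Phi^*e_0=Dm_0+o(1)$. Subtract this from (3) and multiply by $m-m_0$. As $\Phi(m-m_0)=e_0-e$ and $D\succeq0$, we obtain
$$Q:=\langle e-e_0,\,Be-be_0\rangle\le0 .$$

Set
$$k_b=1+3b+4b^2,\qquad K_b=\frac{k_b}{4b^2(1+b)}=\frac{\rho_{\rm ridge}(1-b)}b,\qquad\mu=\frac{k_b}{b^2(1-b)} .$$
Completing the square in $e_0$ gives
$$\begin{aligned}K_b\|e_0\|^2+\mu Q-\langle e,\chi(B)e\rangle={}&(K_b+\mu b)\Big\|e_0-\frac{2(1+b)}{k_b}(B+bI)e\Big\|^2\\&+\frac{2\langle e,(B-bI)(I-B)e\rangle}{b(1-b)} .\end{aligned}\tag{16}$$
To check this, use $\mu/(K_b+\mu b)=4(1+b)/k_b$ and the polynomial identity
$$k_bx-(1-b)(b^2+x-x^2)-(1+b)(x+b)^2=2b(x-b)(1-x).$$
The right side of (16) is nonnegative and $Q\le0$. Hence $\|e\|^2+V\le K_b\|e_0\|^2$, and (2) concludes the proof. ∎

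### C.4 Proof of Theorem 4

We use the model and notation of Section 4.

*Part (i), least squares.* Take $q=k=1$, $h=(1,0)$ and $F=(1,\sigma)^\top$ with $\sigma>0$. At the minimizer of (5) with $\lambda=0$, the vector $(bu,(b+t)v)$ is orthogonal to $F$. Thus $|u/v|=(b+t)\sigma/b$, and $d=tv^2/(u^2+v^2)$ takes every value in $(0,t)$ as $\sigma$ varies.

Projecting $h$ onto $(bu,(b+t)v)$ gives
$$\mathcal R_\star=\frac{(bu^2+(b+t)v^2)^2}{b^2u^2+(b+t)^2v^2}=\frac{u^2+v^2}{\psi(d)} .$$
By Proposition 2,
$$\mathcal G(\alpha,0)\to G_\infty:=(u^2+v^2)(1-d)/b,\qquad\mathcal G(0,0)\to\mathcal R_\star/b .$$
The limiting ratio is $(1-d)\psi(d)$. When $\rho(\gamma,\omega_\alpha)>1$, equality in (15) holds at $x=(c_2-c_1)/(2c_1c_2)$. This lies strictly between $0$ and $(c_2-1)/c_2=t/(b+t)$, so it corresponds to some $d\in(0,t)$. Choose $\sigma$ accordingly.

*Part (i), tuning.* Add an independent invariant coordinate $\zeta_0$. Use the label $\zeta_++M\zeta_0$, with $M^2>G_\infty$, and replace one coordinate of $w$ by the feature $\zeta_0/n$. At $\lambda=0$ the scale of a feature is irrelevant, so Proposition 2 shows that the two limits above are unchanged.

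For $\lambda\ge1/n$, we have $\lambda|\hat\theta_{\alpha,\lambda}|^2\le n^{-1}\sum_iY_i^2$. The coefficient of $\zeta_0$ in the fitted predictor is then $O_{\mathbb P}(n^{-1/2})$, uniformly in $\lambda$. The test error is at least $M^2-o_{\mathbb P}(1)$.

For $\lambda<1/n$, write this coefficient as $M-z$. The other coefficients form the augmented ridge fit of the label $\zeta_++z\zeta_0$ on $(w,\zeta_++\sigma\zeta_-)$. By Lemma 1, they differ from the unpenalized fit by $O_{\mathbb P}(1/n)(1+|z|)$, uniformly in $\lambda$ and $z$.

The error of the unpenalized fit is a quadratic polynomial in $z$. By Proposition 2, its coefficients converge to those of $G_\infty+z^2/b$. The test error is thus at least
$$G_\infty+z^2/b-o_{\mathbb P}(1)(1+z^2)\ge G_\infty-o_{\mathbb P}(1),$$
uniformly in $\lambda<1/n$. Hence $\inf_{\lambda\ge0}\mathcal G(\alpha,\lambda)\to G_\infty$.

*Part (ii).* We realize the equality case of (16). In $\mathbb R^2$, take
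$$B=\operatorname{diag}(b,1),\qquad e=(z,1),\qquad e_0=\frac{2(1+b)}{k_b}(B+bI)e .$$
The right side of (16) vanishes, so
$$z^2/b+1=K_b|e_0|^2+\mu Q,\qquad Q=\frac{(1-b)^2}{k_b^2}\big\{bz^2-(1+2b)(1+2b+2b^2)\big\}.\tag{17}$$
Choose $z>0$ so that $Q$ is negative and close to zero. Put
$$f=(e_0-e)/\sqrt{-Q},\qquad g=e+ff^\top Be .$$
Since $f^\top(Be-be_0)=\sqrt{-Q}$, we also have $g=e_0+bff^\top e_0$. These two equations are the optimality conditions of (5) with $h=g$, $F=f$ and $\lambda=1$. The optimal residual is $e$ for $t=\gamma$ and $e_0$ for $t=0$.

The label $g^\top\zeta$ need not be invariant. To correct this, add an independent invariant coordinate $\zeta_0$, and take
$$Y=M\zeta_0+g_+\zeta_+,\qquad\varphi(X)=(Sw,\ f^\top\zeta,\ M\zeta_0-g_-\zeta_-).$$
First leave the block $Sw$ unpenalized. If $c,c'$ are the last two coefficients, the residual vector in (5) is
$$\big(M(1-c'),\ g_+-cf_+,\ c'g_--cf_-\big).$$
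The minimizers are bounded uniformly in $M$, by comparison with $(c,c')=(0,1)$. Stationarity in $c'$ then gives $M^2(1-c')=O(1)$. As $M\to\infty$, the residual tends to $(0,e)$ for $\alpha=1/2$ and to $(0,e_0)$ for $\alpha=0$. By Proposition 2, the limiting test errors tend to $z^2/b+1$ and $|e_0|^2/b$.

Fix a large $M$ and restore the penalty on $Sw$, which is a ridge of size $S^{-2}$ on $w$. By Lemma 1, this changes the coefficients of the fitted predictors by $O_{\mathbb P}(S^{-2})$, and $\gamma_\lambda=\gamma+O(S^{-2})+o(1)$.

The coefficients of $w$ have mean zero, by the symmetry $w\mapsto-w$. The other two coefficients are bounded in $L^2$, uniformly in $n$ and $S$, so their means converge along with them. Letting $n$, $S$ and $M$ tend to infinity in this order, we get
$$\mathcal G(\tfrac12,1)\to z^2/b+1,\qquad\mathcal G(0,1)\to|e_0|^2/b,\qquad\mathcal B_1\to|e_0|^2 .$$
By (17), the ratio of the first limit to the second tends to $bK_b=\rho_{\rm ridge}(\gamma)$ as $Q\uparrow0$. Suitable fixed values of $z$, $M$ and $S$ therefore give (ii). ∎
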